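# Exact Model Order Reduction for Droop-Controlled Microgrids and Its Sharp Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Third-order models of droop-controlled inverters are usually obtained by eliminating the line currents near an operating point. This paper asks when the elimination can be done exactly, for all motions. For inverters with limited voltage amplitude on an arbitrary resistive-inductive network, an explicit number $\kappa$ is given such that $\kappa<1$ yields an exact nonlinear model with three states per inverter. Every solution approaches a solution of this model exponentially, whatever the loading, set-points and frequency deviations. For slow power filters, the model is approximated by evaluating the admittances at the instantaneous inverter frequencies. The constant 1 cannot be increased, and the failure beyond it can be total. There are systems of one inverter, a stiff bus and any number $d$ of lines, with $\kappa$ arbitrarily close to 1, in which all $3+2d$ states are needed: no smaller set of continuous state functions determines the post-transient motions under time-varying set-points. These examples have a small voltage droop and a depressed inverter voltage. The same transition occurs at nominal voltage, where it is located exactly for one highly inductive line, small voltage droop and motions near the equilibria.

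**Index Terms**—Droop control, inertial manifold, large-signal dynamics, microgrids, reduced-order model.

## I. Introduction

Microgrids rely on droop-controlled inverters to set their voltage and frequency. An electromagnetic model of such a system has three states per inverter and two more for every independent line current. Since line transients last only milliseconds, it is customary to eliminate them. Vorobev *et al.* [1] showed that discarding them outright can give a wrong stability verdict, and retained their leading effect by expanding the admittance to first order in the Laplace variable. That analysis is linear and assumes light loading. It also raises a basic question: if the ratio of time constants does not tell when the line states can be removed, what does?

Later work produced small-signal stability certificates [2]–[4], numerical comparisons of reduced models [5], and linear reduction with error guarantees [6]. On the nonlinear side, singular perturbation has been applied in a narrow band around the nominal frequency [7], and Lyapunov arguments have established stability of virtual oscillator control with dynamic lines [8]. Time-domain Kron reduction [9] removes passive buses exactly but keeps dynamic currents. These results do not provide an exact third-order model for large disturbances, nor a lower bound on the order that such a model must have.

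The contributions of this paper are as follows.

1. For one inverter on a stiff bus, with small positive voltage droop, an explicit condition is given under which no state can be eliminated exactly by any continuous choice of variables, if set-points may vary in time (Theorem 1).
2. For amplitude-limited inverters on any RL network, the condition $\kappa<1$ is shown to give an exact, globally attracting model with three states per inverter (Theorem 2).
3. For slow filters, that model is made explicit with an error independent of network size (Theorem 3). Without voltage droop, this gives a load-independent gain limit for attractors of every type (Corollary 1).
4. The first two conditions are shown to meet in a limiting regime, so the constant 1 is optimal. The transition is also located at nominal voltage for highly inductive lines (Theorem 4).

Several ideas come from elsewhere. Theorem 2 uses the Lyapunov–Perron method in weighted $L^2$ spaces [10], [11], and is related to the theory of small delays [12]. Admittances at instantaneous frequency go back to Carson and Fry [13]. Obstructing a reduction by complex eigenvalue pairs of different parity is an idea of [14], [15]. The counterexamples there use specially constructed equations and exclude reductions with a prescribed regularity. Here the equations are fixed by the circuit, and even continuous reductions are excluded. Lemma 3 adapts the theory of semigroups acting on flags [16].

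## II. Two-Bus Model

### A. Full Model and Exact Order

In the stationary frame, an inverter is described by

$$
\dot\theta=\omega,\qquad \tau\dot\omega=\omega^s(t)-\omega-mP,\qquad \tau\dot u=U^s(t)-u-nQ, \tag{1}
$$

$$
v=\sigma(u)e^{j\theta},\qquad S=P+jQ=v\,\overline{\operatorname{sat}(I)}, \tag{2}
$$

with $m,\tau>0$ and $n\ge0$. This is the inverter of [1] with two limiters. The amplitude limiter $\sigma$ is $C^2$, with $0\le\sigma\le\bar U$, $|\sigma'|\le1$ and $\sigma''$ bounded. The map $\operatorname{sat}$ projects the measured current onto the disc of radius $\bar I$. It does not limit the physical current, and Section III explains how to dispense with it.

A *schedule* is a bounded, piecewise continuous choice of the set-points $\omega^s,U^s$. A *settled motion* is a solution defined for all $t\in\mathbb R$ whose components, other than angles, are bounded. Equilibria, pole slipping and the connections between them are examples.

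**Definition.** The *exact order* of a microgrid is the least $r$ for which there is a continuous map $\pi$ from the state space to an $r$-dimensional manifold with the following property: under every schedule, two settled motions with the same value of $\pi$ at $t=0$ coincide.

This asks little of a reduced model. The retained variables may be nonlinear functions of all states. The rule recovering the other states need not be continuous and may depend on the whole schedule.

In this section the inverter feeds a stiff bus through $d\ge1$ parallel lines:

$$
L_k\dot I_k=v-Ee^{j\omega_0t}-\rho_kL_kI_k,\qquad I=\sum_kI_k, \tag{3}
$$

where $0<\rho_1<\dots<\rho_d$ are the ratios $R_k/L_k$. There are $N=3+2d$ real states, and $d=1$ gives the fifth-order model of [1]. Put

$$
Y(s)=\sum_k\frac1{L_k(s+\rho_k)},\qquad Y_0=Y(j\omega_0),\qquad \frac1X=\sum_k\frac1{\omega_0L_k},
$$

$$
\chi_k(s)=(s+\rho_k)^2+\omega_0^2,\qquad G(s)=\sum_k\frac{s+\rho_k}{L_k\chi_k(s)},\qquad B(s)=\sum_k\frac{\omega_0}{L_k\chi_k(s)} .
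$$

Then $Y(s+j\omega_0)=G(s)-jB(s)$, and $0<B(s)\le1/X$ for real $s$.

For the rest of the section, angles and currents are referred to the frame rotating at $\omega_0$. Fix $U>0$, assume that $\sigma$ is the identity near $U$, and let $\bar I>(U+E)|Y_0|$. With $u=U$, every angle is an equilibrium for suitable constant set-points. These equilibria form a circle $\Gamma$, near which the limiters are inactive. Along $\Gamma$, the point $(P,Q)$ traces the circle with center $U^2(G(0),B(0))$ and radius $UE|Y_0|$.

**Theorem 1.** *In this setting let $U\le E$ and $\tau\rho_1\ge3$. Let $\alpha>\rho_d$ solve $(\alpha-\rho_d)(2\tau\alpha-1)=mU^2/(2X)$, and assume*

$$
m\big[UE|Y_0|+U^2B(0)-U^2/X\big]>\alpha(\tau\alpha-1). \tag{4}
$$

*Then for all sufficiently small $n>0$ the exact order is $N=3+2d$.*

*More precisely, let $\mathcal N$ be any neighborhood of $\Gamma$. Each point of $\Gamma$ is the center of a ball in which any two states are the values at $t=0$ of two settled motions under one common schedule. Both motions stay in $\mathcal N$ for $t\le0$.*

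The proof first shows that every possible boundary between slow and fast modes is straddled by a complex pair somewhere on $\Gamma$. These pairs are then used to turn the difference of two motions in any direction.

### B. Modes Along the Circle of Equilibria

Linearizing (1)–(3) at a point of $\Gamma$ gives

$$
\delta P=(U^2B-Q)\,\delta\theta+(P/U+UG)\,\delta u,\qquad
\delta Q=(P-U^2G)\,\delta\theta+(Q/U+UB)\,\delta u .
$$

The characteristic equation is therefore

$$
F(s)\big[1+\tau s+n(Q/U+UB(s))\big]=\frac nU\big(P^2-U^4G(s)^2\big), \tag{5}
$$

where $F(s)=s(1+\tau s)/m+U^2B(s)-Q$.

**Lemma 1.** *Under the assumptions of Theorem 1, $\Gamma$ contains equilibria with the following three spectra. Eigenvalues are listed by decreasing real part, and a bar denotes a strict decrease.*

- *(a) a non-real pair $\mid$ one real $\mid$ $2d$ non-real;*
- *(b) one real $\mid$ a non-real pair $\mid$ $2d$ others;*
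- *(c) one positive $\mid$ one negative $\mid$ $2d$ non-real $\mid$ one real.*

*Proof.* For $n=0$ the eigenvalues are $-1/\tau$ and the $2d+2$ zeros of $F$. Patterns (a) and (c) persist under perturbation, so it suffices to find them at $n=0$. One has $\operatorname{Im}F=\beta\operatorname{Im}s$, and $F'=\beta$ on the real axis, where

$$
\beta(s)=\frac{1+2\tau\operatorname{Re}s}{m}-2U^2\sum_k\frac{\omega_0(\operatorname{Re}s+\rho_k)}{L_k|\chi_k(s)|^2}.
$$

Clearly $\beta<0$ for $-\rho_1<\operatorname{Re}s\le-1/(2\tau)$. Also

$$
|\chi_k(s)|\ge2\omega_0|\operatorname{Re}s+\rho_k|, \tag{6}
$$

which, with the definition of $\alpha$, gives $\beta<0$ for $\operatorname{Re}s<-\alpha$.

Fix $\gamma\in(1/\tau,\rho_1)$. The only possible zero on the line $\operatorname{Re}s=-\gamma$ is $-\gamma$. For $Q=0$, scaling $B$ down to zero never produces this zero, so exactly two zeros lie to the right of the line. As $Q$ increases, one simple zero crosses the line to the left. Hence the count is two when $F(-\gamma)>0$ and one when $F(-\gamma)<0$.

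(a) Take $Q=U^2B(0)-UE|Y_0|\le0$. Then $F>0$ at real points outside $[-1/\tau,0]$. On that interval $B(s)\ge B(0)$, so $F\ge UE|Y_0|-1/(4\tau m)$, which is positive by (4). Thus all zeros are non-real. The two to the right of the line have $\beta=0$, and hence $\operatorname{Re}s>-1/(2\tau)$.

(c) Take $Q=U^2B(0)+UE|Y_0|$. By (4), $F<0$ on $[-\alpha,0]$. The single zero to the right of the line is therefore positive. In $\operatorname{Re}s<-\alpha$ there is exactly one zero, real and simple, because $\beta<0$ there and $F(-\infty)=+\infty$. The remaining $2d$ zeros are non-real.

(b) The terms of $Y_0$ lie in one quadrant, so

$$
|Y(j\omega_0-1/\tau)-Y_0|\le\frac{\sqrt2\,|Y_0|}{\tau\rho_1-1}<|Y_0| .
$$

The point $U^2(G(-1/\tau),B(-1/\tau))$ thus lies inside the circle traced by $(P,Q)$. Some equilibrium has $Q=U^2B(-1/\tau)$ and $P>U^2G(-1/\tau)>0$. There $F(-1/\tau)=0$ and $F'(-1/\tau)<0$, so the other zero to the right of the line is real and exceeds $-1/\tau$.

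Put $s=-1/\tau+\sqrt n\,\xi$ in (5), divide by $n$, and let $n\to0$. The limit is

$$
\tau F'(-1/\tau)\,\xi^2=\big(P^2-U^4G(-1/\tau)^2\big)/U>0 .
$$

Its roots are imaginary and nonzero, so the double eigenvalue $-1/\tau$ splits into a non-real pair. ∎

### C. Loss of Reducibility

Shrink $\mathcal N$ to an open set in which the limiters are inactive. A *path* is a trajectory in $\mathcal N$ produced by finitely many constant set-points, each applied for a positive duration. Let $\Phi\in SL_N(\mathbb R)$ be the transition matrix of the linearized equations along the path, divided by the positive $N$th root of its determinant.

A path is *regular* if the map from its durations to the pair (final state, $\Phi$) has surjective derivative. Attaching other paths at either end preserves regularity.

Three known results are used.

- For analytic vector fields, the rank of the generated Lie algebra is constant on each orbit [17, Ch. 2].
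- If this rank is full at a point, some arbitrarily short concatenation of forward flows from that point has an endpoint whose derivative in the durations is surjective [17, Ch. 3].
- An irreducible complex Lie subalgebra of $\mathfrak{gl}_N(\mathbb C)$ that contains a matrix of rank one is $\mathfrak{sl}_N$ or a symplectic algebra, possibly with the scalars added [18]. For odd $N$ it therefore contains $\mathfrak{sl}_N$.

**Lemma 2.** *Let $n>0$. Any two points of $\Gamma$ are joined by a path. At each point of $\Gamma$ there are regular closed paths with $\Phi$ arbitrarily close to the identity.*

*Proof.* Consider the analytic equations without limiters, with drift $f$ and control fields $\partial_\omega,\partial_u$. The linearization at any equilibrium with $u>0$ is controllable, because the set-points can impose $\delta\theta$ and $\delta u$ and the $\rho_k$ are distinct. States near an equilibrium can thus be steered to and from it in short time, staying nearby. This proves the first claim.

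Let $\mathcal L$ be the Lie algebra generated by $f,\partial_\omega,\partial_u$. Write $p+jq=e^{j\theta}I^*$, where $I^*$ is the complex conjugate of $I$. Then $f=f_0+ug_1$, where $f_0$ is affine and independent of $\theta$, and

$$
g_1=-\frac m\tau\,p\,\partial_\omega-\frac n\tau\,q\,\partial_u+\sum_k\frac{e^{j\theta}}{L_k}\,\partial_{I_k}.
$$

With $g_2=[\partial_\theta,g_1]$, one computes

$$
[\partial_\omega,f]=\partial_\theta-\partial_\omega/\tau,\quad
[\partial_u,f]=g_1-\partial_u/\tau,\quad
[\partial_\theta,f]=ug_2,\quad
[\partial_\theta,ug_2]=-ug_1 .
$$

Hence, for $l=1,2$, the algebra $\mathcal L$ contains $g_l$, $(u-E)g_l$, and

$$
[g_2,(u-E)g_l]=-\frac n\tau\,p\,g_l+(u-E)[g_2,g_l].
$$

Let $x^0$ be the no-load equilibrium, with $\theta=0$, $u=E$ and $I_k=0$. The Jacobians at $x^0$ of the fields of $\mathcal L$ that vanish there form a Lie algebra $\mathfrak h$. It contains the system matrix $A$. With $b_l=g_l(x^0)$, it also contains

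$$
b_l\,du,\qquad -\frac n\tau\,b_l\,dp+[g_2,g_l](x^0)\,du . \tag{7}
$$

The matrix $A$ describes a feedback loop of two minimal systems, the inverter and the lines. The poles of the inverter are $0$ and $-1/\tau$. At these points the transfer matrix of the lines is finite and invertible, since $G^2+B^2>0$. By the eigenvector test, $A$ is controllable from $b_1,b_2$ and observable from $dp,dq$.

Let $\mathcal V\ne0$ be a complex subspace invariant under $\mathfrak h$. If $du$ and $dp$ both vanished on $\mathcal V$, so would $dq$, because $du\circ A=-(du+nE\,dq)/\tau$. This contradicts observability. Hence (7) gives $b_1,b_2\in\mathcal V$, and controllability gives $\mathcal V=\mathbb C^N$. So the complexification of $\mathfrak h$ is irreducible. It contains the rank-one matrix $b_1\,du$ and $N$ is odd, so $\mathfrak h\supset\mathfrak{sl}_N(\mathbb R)$.

Lift each field $g$ to the field $(g(x),Dg(x)^\circ\Phi)$ on pairs $(x,\Phi)$, where $\circ$ denotes the traceless part. Lifting preserves brackets. The lifted algebra has full rank over $x^0$, and its rank does not depend on $\Phi$. The equilibria with $u>0$ form a connected set on which $\mathcal L$ has full rank, so they lie in one orbit. By analyticity, the lifted algebra has full rank over all of $\Gamma$.

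Arbitrarily short regular paths therefore start at each point of $\Gamma$. Closing them in short time proves the second claim. ∎

**Lemma 3.** *Suppose that $n>0$ and $\Gamma$ contains the three spectra of Lemma 1. Then, at any $x\in\Gamma$, the matrices $\Phi$ of regular closed paths can carry any line of $\mathbb R^N$ to any other.*

*Proof.* Let $\mathcal F$ be the compact manifold of complete flags $V_1\subset\dots\subset V_{N-1}$. A *$k$-circle* is the set of flags obtained from one flag by varying only $V_k$. Any two flags are joined by a finite chain of such circles.

Let $\Sigma$ be the semigroup of matrices of all closed paths at $x$. By compactness there is a minimal nonempty closed $\Sigma$-invariant set $\mathcal C\subset\mathcal F$. We show that $\mathcal C$ contains a $k$-circle for every $k$.

Choose an equilibrium $x'$ of type (a) for $k=1,4,6,\dots,N-1$, of type (b) for $k=2$, and of type (c) for $k=3,5,\dots,N-2$. Let $A'$ be its system matrix. The matrices of regular closed paths at $x'$ form an open semigroup $\Sigma'$. By Lemma 2, its closure contains a positive multiple of $e^{A'T}$. Take $T>0$ so small that non-real eigenvalues of $A'$ give non-real eigenvalues of $e^{A'T}$.

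A generic nearby $g\in\Sigma'$ has simple eigenvalues whose moduli are distinct, apart from conjugate pairs. The arguments of its pairs are rationally independent together with $2\pi$. By the choice of $x'$, one pair occupies positions $k,k+1$ in the order of decreasing modulus.

Order the real invariant lines and planes of $g$ by decreasing modulus. The flags containing all their partial sums form a torus, which contains a $k$-circle. The iterates under $g$ of a generic flag approach this torus. They accumulate on all of it, since $g$ acts there as a rotation with dense orbits.

Now carry a flag of $\mathcal C$ to $x'$ along a path. Its $\Sigma'$-orbit is open, so it contains a generic flag. Apply the powers of $g$, and return to $x$ along a fixed path. All the resulting flags lie in $\mathcal C$, so $\mathcal C$ contains a $k$-circle.

The union of the $k$-circles contained in $\mathcal C$ is nonempty, closed and invariant, so it equals $\mathcal C$. As this holds for every $k$, we get $\mathcal C=\mathcal F$, and every $\Sigma$-orbit is dense. Finally, the flags that some regular closed path sends to a given target form a nonempty open set. Every orbit meets this set, which proves the lemma. ∎

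*Proof of Theorem 1.* Let $x_c$ be the equilibrium of type (c). Parametrize its unstable curve smoothly by $w(\varepsilon)$, with $w(0)=x_c$ and $w'(0)\neq0$.

Fix $x_b\in\Gamma$ and a unit vector $e$. By Lemmas 2 and 3, some regular path from $x_c$ to $x_b$ has $\Phi w'(0)$ parallel to $e$. After changing the sign of $\varepsilon$ if necessary, the two vectors have the same direction.

Let $\varphi_T$ be the solution map for the set-points of this path, with vector of durations $T$. The quotient $\eta=[\varphi_T(w(\varepsilon))-\varphi_T(x_c)]/\varepsilon$ extends smoothly to $\varepsilon=0$. Consider

$$
(T,\varepsilon)\longmapsto\big(\varphi_T(x_c),\ \eta/|\eta|,\ \varepsilon|\eta|\big).
$$

At the given durations and $\varepsilon=0$, its derivative is surjective. Indeed, by regularity $T$ controls the first two components while leaving the third at zero, and $\varepsilon$ changes the third. The image therefore contains a neighborhood of $(x_b,e,0)$.

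By compactness of the unit sphere, any two distinct states close to $x_b$ are reached from $x_c$ and some $w(\varepsilon)$ by common set-points, within $\mathcal N$. Let the arrival time be $t=0$. Before the path begins, hold the set-points of $x_c$, so that both motions tend to $x_c$ as $t\to-\infty$. After $t=0$, hold any constant set-points; the limiters keep both motions bounded.

Both motions are settled. Any admissible $\pi$ is thus injective on a ball of $\mathbb R^N$, and invariance of domain gives $r\ge N$. ∎

## III. Generalized Approach for Networks

Consider $K$ inverters (1)–(2), each with its own parameters, and let $x=(\theta,\omega,u)$ collect their $3K$ states. The network may have any topology, passive buses, RL loads and unequal $R/X$ ratios. Its loop inductance and loop resistance matrices are assumed positive definite. Scaling the loop currents by the square root of the inductance matrix gives

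$$
\dot z=-Rz+Cv+e_0e^{j\omega_0t},\qquad I=C^{\mathsf T}z . \tag{8}
$$

Here $C$ is real, $R$ is real symmetric with least eigenvalue $\rho>0$, and $e_0=0$ in islanded operation. The admittance matrix is $Y(s)=C^{\mathsf T}(s+R)^{-1}C$, with impulse response $y(a)=C^{\mathsf T}e^{-Ra}C$.

For a rate $\gamma$ with $\max_i1/\tau_i<\gamma<\rho$, define diagonal matrices $D$ and $\Delta$, and a number $\kappa$, by

$$
D_i=\frac{\max\{m_i\bar U_i^2/\gamma,\ n_i\bar U_i\}}{\tau_i\gamma-1},\qquad
\Delta_i=\frac{\bar I_i}{\bar U_i},\qquad
\kappa=\lambda_{\max}\Big(D^{1/2}\big[\Delta+Y(-\gamma)\big]D^{1/2}\Big). \tag{9}
$$

The matrix $Y(-\gamma)$ is the DC conductance matrix of the network after each branch resistance is lowered by $\gamma$ times the branch inductance.

**Theorem 2.** *Suppose $\kappa<1$. For every schedule there is a function $h(t,x)$, Lipschitz in $x$ and depending only on the set-points up to time $t$, with these properties.*

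1. *The graph $z=h(t,x)$ is invariant and contains all settled motions. In particular, the exact order is at most $3K$.*
2. *For every solution $(x,z)$ there is a solution $(\tilde x,\tilde z)$ on the graph with*
$$
|x(t)-\tilde x(t)|+|z(t)-\tilde z(t)|\le c\,e^{-\gamma t}\,|z(0)-h(0,x(0))|,\qquad t\ge0,
$$
*where $c$ depends on neither the solution nor the schedule.*

Thus (1)–(2) with $I=C^{\mathsf T}h(t,x)$ is an exact reduced model. For constant set-points it is autonomous in the rotating frame.

*Proof.* Use the norms

$$
\|\xi\|_\pm^2=\int e^{2\gamma t}\sum_iD_i^{\pm1}|\xi_i(t)|^2\,dt .
$$

For a history $w=(\theta,u)$, put $\|w\|=\|u+j\bar U\theta\|_-$. Differences between two histories are denoted by $\delta$. Since $|\delta v_i|^2\le\delta u_i^2+\bar U_i^2\delta\theta_i^2$, we have $\|\delta v\|_-\le\|\delta w\|$.

*Network gain.* The voltages are bounded, so (8) has exactly one solution that is bounded in the past:

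$$
Z[w](t)=\int_0^\infty e^{-Ra}\big(Cv(t-a)+e_0e^{j\omega_0(t-a)}\big)\,da .
$$

Let $S[w]$ be the corresponding power. By (2), $|\delta S_i|/\bar U_i\le\Delta_i|\delta v_i|+|\delta I_i|$.

Take a test function $\phi\ge0$ with $\|\phi\|_-=1$, and let $\psi_i$ have modulus $\phi_i$ and the phase of $\delta I_i$. For a semidefinite matrix $M$, write $[\xi]_M^2=\int e^{2\gamma t}\xi^*M\xi\,dt$. Every eigenvalue $r$ of $R$ satisfies $|r-\gamma+j\nu|^{-1}\le(r-\gamma)^{-1}$ for real $\nu$. Plancherel's theorem and the Cauchy–Schwarz inequality then give

$$
\begin{aligned}
\int e^{2\gamma t}\phi^{\mathsf T}\big(\Delta|\delta v|+|\delta I|\big)dt
&\le[\psi]_\Delta[\delta v]_\Delta+[\psi]_{Y(-\gamma)}[\delta v]_{Y(-\gamma)}\\
&\le[\psi]_{\Delta+Y(-\gamma)}[\delta v]_{\Delta+Y(-\gamma)}\le\kappa\|\delta v\|_- .
\end{aligned}
$$

Taking the supremum over $\phi$ yields

$$
\|\delta S/\bar U\|_+\le\kappa\|\delta w\| . \tag{10}
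$$

This holds on $\mathbb R$, and by causality on every half-line $(-\infty,t_0]$.

*Inverter gain.* Let $H$ map $\delta S$ to $\delta w$ by integrating the difference of equations (1) backward in time from zero terminal data. For example,

$$
\delta u_i(t)=\frac{n_i}{\tau_i}\int_t^\infty e^{(t'-t)/\tau_i}\,\delta Q_i(t')\,dt',
$$

where on a half-line $\delta S$ is extended by zero. After weighting by $e^{\gamma t}$, the kernels for $\delta u_i$ and $\delta\theta_i$ have $L^1$ norms $n_i/(\tau_i\gamma-1)$ and $m_i/(\gamma(\tau_i\gamma-1))$. Hence

$$
\|H\delta S\|\le\|\delta S/\bar U\|_+ . \tag{11}
$$

*The graph.* Fix $t_0$ and $x$. Map a history $w$ on $(-\infty,t_0]$ to the solution of (1) with power $S[w]$ and terminal state $x$. Since $S$ is bounded and $\gamma>1/\tau_i$, the image has finite norm. By (10) and (11), the map is a contraction. For its fixed point, set $h(t_0,x)=Z[w](t_0)$.

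The map depends affinely on $x$, so the fixed point and $h$ are Lipschitz in $x$. By uniqueness, $h$ is periodic in the angles. The history of any solution whose $z$ is bounded in the past is such a fixed point. The graph therefore consists exactly of the states of these solutions, which proves part 1.

*Attraction.* Given a solution for $t\ge0$, extend it to $t<0$ by the fixed point ending at $x(0)$. Let $w$ be the resulting history, and $\hat S$ the power that drives it. With $\zeta=z(0)-h(0,x(0))$, we have $z=Z[w]+e^{-Rt}\zeta$ for $t\ge0$. Since $\gamma<\rho$, it follows that $\|(\hat S-S[w])/\bar U\|_+\le c|\zeta|$.

By (10) and (11), the equation $\xi=H(S[w+\xi]-\hat S)$ on $\mathbb R$ has a solution with $\|\xi\|\le c|\zeta|/(1-\kappa)$. The history $w+\xi$ solves (1) with power $S[w+\xi]$, so it defines a solution on the graph. The weighted kernels of $H$, of its time derivative in the angle component, and of $Z$ are also square integrable. The Cauchy–Schwarz inequality now gives the pointwise bound in part 2. ∎

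Two features of this result are worth noting.

1. No bound on the frequency deviations is used. The angles may slip much faster than the line transients decay.
2. The current limiter can be omitted. Let $I^e$ be the steady current driven by the stiff source alone, and take $\bar I_i>|I_i^e|+\sum_k\bar U_k\int_0^\infty|y_{ik}|$. Because $|v_k|\le\bar U_k$, this bound is never reached on the graph, and every solution respects it after a finite time. Invariance and exponential attraction then hold without $\operatorname{sat}$.

## IV. Explicit Model and Instability Certificate

The function $h$ is computed by a convergent iteration. A natural first guess continues each angle backward at its present frequency and keeps each amplitude constant. This gives

$$
\hat I_i=\sum_kY_{ik}(j\omega_k)\,v_k+I_i^e . \tag{12}
$$

Each inverter thus drives the network at its own instantaneous frequency.

**Theorem 3.** *Fix a number $b$ and upper bounds for $m_i$, $n_i$, $\bar U_i$, $\bar I_i$, $|\sigma_i''|$, $\|C\|$, $1/\rho$ and the magnitudes of the set-points. There are $\tau_0$ and $c$, depending only on these data, such that the following holds whenever all $\tau_i\ge\tau\ge\tau_0$.*

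*Theorem 2 applies. On the set $|\omega_i|,|u_i|\le b$, the error $C^{\mathsf T}h-\hat I$ has root-mean-square value over the buses at most $c/\tau$. Its Euclidean Lipschitz constant in $x$ is also at most $c/\tau$.*

If every inverter has a coupling inductance of at least $L_c$, then $\|C\|^2\le1/L_c$. The constants do not otherwise involve the size or topology of the network.

*Proof.* Let $\gamma$ be half the lower bound on $\rho$. Then $\kappa=O(1/\tau)$. Take $t_0=0$ and use the weighted norm without the factors $D_i$ and $\bar U_i$. In this norm $\|\delta S\|\le c\|\delta w\|$ and $\|H\|\le c/\tau$.

Let $w$ be the fixed point, and let $w^0(-a)=(\theta-\omega a,u)$, so that $\hat I=C^{\mathsf T}Z[w^0](0)$. The powers are bounded, so (1) gives, at every bus,

$$
|w_i(-a)-w_i^0(-a)|\le c(1+a)^2e^{a/\tau}/\tau . \tag{13}
$$

Integrating against $\|y(a)\|\le\|C\|^2e^{-\rho a}$ proves the first bound.

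For two terminal states, $\delta w$ is the free response of (1) to $\delta x$, plus $H\delta S$. The free response differs from $\delta w^0$ by at most $c|\delta x|/\tau$ in norm. Hence $\|\delta w\|\le c|\delta x|$ and $\|\delta w-\delta w^0\|\le c|\delta x|/\tau$.

The voltage $v_i$ has bounded first and second derivatives in $w_i$. With (13), this gives

$$
|\delta v_i-\delta v_i^0|\le c\,|\delta w_i-\delta w_i^0|+c\,\tau^{-1}(1+a)^2e^{a/\tau}|\delta w_i^0| .
$$

The right side has norm at most $c|\delta x|/\tau$. Integrating against $y$ completes the proof. ∎

Expanding (12) to first order in $\omega_k-\omega_0$ recovers the correction of [1], except for its amplitude-derivative term, which is itself $O(1/\tau)$. Unlike that expansion, (12) remains accurate at large slip. It also extends the instability found in [1] beyond equilibria.

**Corollary 1.** *Let $n_i=0$ and $\tau_i=\tau$, let the set-points be constant, and choose $\bar I_i$ so that the current limiter never acts on the graph. Put $U_i=\sigma_i(U_i^s)$ and*

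$$
B_i'(\omega)=-U_i^2\,\frac{d}{d\omega}\operatorname{Re}Y_{ii}(j\omega).
$$

*Suppose that $K^{-1}\sum_im_iB_i'(\omega_i)\ge1+\eta$, with $\eta>0$, on a bounded open set $W$ of frequency vectors. Then, for large $\tau$, the full model in the rotating frame has no nonempty Lyapunov-stable compact invariant set with frequencies in $W$.*

*Proof.* Such a set lies on the graph and has $u=U^s$. There the equations for $(\theta,\omega)$ form an autonomous Lipschitz system. By (12) and Theorem 3, its divergence over $W$ is, almost everywhere,

$$
\frac1\tau\sum_i\big(m_iB_i'(\omega_i)-1+O(1/\tau)\big)\ge\frac{K\eta}{2\tau}.
$$

A small neighborhood of the set would remain in a bounded region over $W$ while its volume grew exponentially. This is impossible. ∎

For one inverter and one line, $B'(\omega_0)=2U^2\omega_0RL^2/(R^2+\omega_0^2L^2)^2$, and $mB'=1$ is the frequency droop limit of [1]. Under the assumptions of the corollary, exceeding it excludes stable equilibria, cycles and chaotic attractors near the nominal frequency, at any loading.

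## V. Evaluation of the Threshold

### A. Sharpness

**Theorem 4.** *Consider the two-bus model of Section II.*

1. *For every $d\ge1$ and $\epsilon>0$ there are parameters for which $\kappa<1+\epsilon$ and the exact order is $3+2d$.*
2. *Fix $m$, $\tau$, $U\le E$, the rates $\rho_k$ with $\tau\rho_1\ge3$, and the reactances $\omega_0L_k$. Let $\omega_0$ be sufficiently large, so that the lines are highly inductive, and then let $n>0$ be sufficiently small.*
   - *If $mUE/X>\rho_d(\tau\rho_d-1)$, the conclusions of Theorem 1 hold.*
   - *If $mUE/X<\rho_1(\tau\rho_1-1)$, there is a neighborhood $\mathcal N$ of $\Gamma$ such that, under every schedule, a settled motion staying in $\mathcal N$ for $t\le0$ is determined among such motions by $(\theta,\omega,u)$ at $t=0$.*

*Proof.* *Part 1.* Fix $U$, a small $\eta>0$, and lines with $\tau\rho_1\ge3$. Set $\bar U=(1+\eta)U$ and $\bar I=(1+\eta)E|Y_0|$, and define $m$ by

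$$
mUE|Y_0|=(1+\eta)\rho_d(\tau\rho_d-1).
$$

As $E\to\infty$, we have $m\to0$ and $\alpha\to\rho_d$, so Theorem 1 applies. Taking also $n\le m\bar U/\gamma$ gives

$$
\kappa=\frac{m\big(\bar U\bar I+\bar U^2Y(-\gamma)\big)}{\gamma(\tau\gamma-1)}\longrightarrow(1+\eta)^3\,\frac{\rho_d(\tau\rho_d-1)}{\gamma(\tau\gamma-1)} .
$$

This limit is below $1+\epsilon$ if $\eta$ is small and both $\rho_d$ and $\gamma$ are close to $\rho_1$.

*Part 2, first case.* As $\omega_0\to\infty$, both $|Y_0|$ and $B(0)$ tend to $1/X$. So (4) holds with some fixed $\alpha>\rho_d$ in place of the one defined in Theorem 1. The proofs of patterns (a) and (b) are unchanged.

At equilibrium (c), $F$ still has a positive zero and a zero below $-\alpha$. Draw small circles of fixed radius around the $2d$ poles $-\rho_k\pm j\omega_0$. On them $|s(1+\tau s)|$ is of order $\omega_0^2$, while $|U^2B-Q|=O(\omega_0)$. By Rouché's theorem, each circle contains one zero. This accounts for all zeros and gives pattern (c). Section II-C uses only the three patterns, so its conclusions follow.

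*Part 2, second case.* Choose $\gamma\in(1/\tau,\rho_1)$ with $mUE/X<\gamma(\tau\gamma-1)$, and use the $L^2$ norm with weight $e^{2\gamma t}$ on $t\le0$. Let $|\omega-\omega_0|\le\eta$ and $|u-U|\le\eta$ in $\mathcal N$. In the rotating frame, a settled motion in $\mathcal N$ has

$$
P(t)=u(t)\operatorname{Re}\int_0^\infty y(a)e^{-j\omega_0a}\,u(t-a)\,e^{j(\theta(t-a)-\theta(t))}\,da-u(t)E\operatorname{Re}\big(Y_0e^{-j\theta(t)}\big).
$$

Take two such motions with equal inverter states at $t=0$. As in Section III, $\|\delta u\|\le cn(\|\delta\theta\|+\|\delta u\|)$, so $\|\delta u\|\le cn\|\delta\theta\|$ for small $n$.

Differentiate $P$ along the segment joining the two histories. On this segment $|\theta(t-a)-\theta(t)|\le\eta a$, and therefore

$$
\delta P=U^2\big(B(s)-B(0)\big)\delta\theta+\xi,\qquad\|\xi\|\le\big(UE|Y_0|+c\eta+cn\big)\|\delta\theta\| .
$$

Here $B(s)$ acts as a causal convolution, and $c$ may depend on $\omega_0$. Extend $\delta P$ and $\delta\theta$ by zero to $t>0$. Their transforms satisfy $\delta\theta=-m\,\delta P/(s(1+\tau s))$ on $\operatorname{Re}s=-\gamma$. Hence

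$$
\|\delta P\|\le\left[\sup_{\operatorname{Re}s=-\gamma}\frac{mU^2|B(s)-B(0)|}{|s(1+\tau s)|}+\frac{m\big(UE|Y_0|+c\eta+cn\big)}{\gamma(\tau\gamma-1)}\right]\|\delta P\| .
$$

Since

$$
B(s)-B(0)=-\sum_k\frac{\omega_0\,s(s+2\rho_k)}{L_k\,\chi_k(0)\,\chi_k(s)},
$$

inequality (6) shows that the supremum is $O(1/\omega_0)$. Take $\omega_0$ large, and then $\eta$ and $n$ small. The bracket is then below 1, so $\delta P=0$. It follows that $\delta\theta=\delta u=0$, and the motions coincide. ∎

For a single highly inductive line, including the case $U=E$, the transition for these motions is therefore at

$$
\frac{mUE}{X}=\frac RL\Big(\tau\frac RL-1\Big).
$$

At this gain, the decaying real mode of the unstable equilibrium overtakes the line modes. The threshold grows with $\tau$, whereas the frequency droop limit of [1] does not depend on $\tau$. Loss of stability and loss of reducibility are thus different phenomena.

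### B. Practical Parameters

Table I evaluates (9) for the two-bus system of [1]. The coupling impedance is 0.35 mH and 30 mΩ, and the line has 0.26 mH/km and 165 mΩ/km. The other values are $1/\tau=31.4\ \mathrm{s^{-1}}$, $\omega_0=100\pi$ rad/s, $E=381.58$ V and $S_n=10$ kVA. We take $\bar U=420$ V and $\bar I$ just above $\bar U/R+E|Y_0|$, so that no current limiter is needed. The normalized gains are $k_p=mS_n/\omega_0$ and $k_q=nS_n/E$.

**Table I. Gains for which Theorem 2 applies**

| Line length | $\gamma$ (s⁻¹) | $k_p$ up to | $k_q$ up to |
|---|---|---|---|
| 1 km | 200 | 0.87% | 1.5% |
| 3 km | 300 | 5.3% | 6.1% |
| 5 km | 330 | 10.6% | 11.1% |

For the two longer lines, the whole typical range of 0.5–3% quoted in [1] is covered.

## VI. Conclusion

For amplitude-limited droop inverters on an RL network, one eigenvalue condition guarantees that all line states can be eliminated exactly, for disturbances of any size. With slow filters, the resulting model is close to a phasor model whose admittances follow the instantaneous frequencies. The constant in the condition is optimal: arbitrarily close to it there are systems of arbitrarily high order from which not one state can be removed.

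The condition is sharp over the class of microgrids, but it is not claimed to be necessary for each one. The lower bound concerns exact reduction. It uses time-varying set-points and motions that pass near unstable equilibria, and it does not exclude good approximate models. Inner control loops, capacitors and constant-power loads lie outside the model and remain to be treated.

## References

[1] P. Vorobev, P.-H. Huang, M. Al Hosani, J. L. Kirtley, and K. Turitsyn, "High-fidelity model order reduction for microgrids stability assessment," arXiv:1611.01761, 2016.

[2] P. Vorobev, P.-H. Huang, M. Al Hosani, J. L. Kirtley, and K. Turitsyn, "A framework for development of universal rules for microgrids stability and control," in *Proc. IEEE Conf. Decision and Control*, 2017.

[3] A. Gorbunov, J. C.-H. Peng, J. W. Bialek, and P. Vorobev, "Identification of stability regions in inverter-based microgrids," arXiv:2111.01028, 2021.

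[4] V. Häberle, X. He, L. Huang, F. Dörfler, and S. Low, "Decentralized parametric stability certificates for grid-forming converter control," arXiv:2503.05403, 2025.

[5] Y. Ojo, J. Watson, and I. Lestas, "A review of reduced-order models for microgrids: Simplifications vs accuracy," arXiv:2003.04923, 2020.

[6] H. Zhang *et al.*, "Modular model order reduction for inverter-based power systems with stability and accuracy guarantees," arXiv:2610.02477, 2026.

[7] O. Ajala *et al.*, "Model reduction for inverters with current limiting and dispatchable virtual oscillator control," arXiv:2105.09754, 2021.

[8] D. Groß, M. Colombino, J.-S. Brouillon, and F. Dörfler, "The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control," arXiv:1802.08881, 2018.

[9] M. K. Singh, S. Dhople, F. Dörfler, and G. B. Giannakis, "Time-domain generalization of Kron reduction," arXiv:2203.12084, 2022.

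[10] M. Miklavčič, "A sharp condition for existence of an inertial manifold," *J. Dynam. Differential Equations*, vol. 3, 1991.

[11] S. Zelik, "Inertial manifolds and finite-dimensional reduction for dissipative PDEs," arXiv:1303.4457, 2013.

[12] C. Chicone, "Inertial and slow manifolds for delay equations with small delays," *J. Differential Equations*, vol. 190, 2003.

[13] J. R. Carson and T. C. Fry, "Variable frequency electric circuit theory with application to the theory of frequency-modulation," *Bell Syst. Tech. J.*, vol. 16, 1937.

[14] A. V. Romanov, "Three counterexamples in the theory of inertial manifolds," *Math. Notes*, vol. 68, 2000.

[15] A. Eden, V. Kalantarov, and S. Zelik, "Counterexamples to regularity of Mañé projections in the theory of attractors," *Russian Math. Surveys*, vol. 68, 2013.

[16] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, 1995.

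[17] V. Jurdjevic, *Geometric Control Theory*. Cambridge University Press, 1997.

[18] V. Guillemin, D. Quillen, and S. Sternberg, "The classification of the irreducible complex algebras of infinite type," *J. Analyse Math.*, vol. 18, 1967.
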